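# Conformal e-predictive distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction can output predictive distributions that are guaranteed to be calibrated, and conformal e-prediction has been thought to lack this ability. This paper develops predictive distributions whose guarantee is stated in terms of e-values: for every bet in a given family, the return from betting against the prediction, divided by $1+\epsilon$, is a conformal e-variable. The main result is that $m$ exchangeable observations allow $\epsilon$ to be as small as $\Lambda_m/m$, up to a squared logarithmic factor, where $\Lambda_m$ is the minimax log-loss regret of the convex hull of the family. The family may be nonparametric, the returns may be unbounded, and no model is assumed to be true. When the returns are likelihood ratios there is a converse, so that $\Lambda_m$ determines both whether $\epsilon$ can tend to zero and its polynomial rate. Applications include calibration on overlapping categories and estimation of conditional densities in $\chi^2$ divergence.

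## 1 Introduction

Vovk [14] compares conformal prediction with conformal e-prediction, its counterpart based on e-values. One of the clear advantages that he finds for the former is that it produces conformal predictive distributions [15], which are calibrated under exchangeability alone. He concludes that this advantage does not carry over to e-values [14, Sect. 8]. In this paper we ask what e-values can guarantee for a predictive distribution, and at what price.

With e-values, a probability forecast is tested by betting against it [11]. If the forecast is a density $p$ and a rival prefers $q$, the rival's capital is multiplied by $q(Y)/p(Y)$, where $Y$ is the true label. We would like to learn $p$ so that this return has expectation at most 1, or nearly so, for all rivals in a family at once. If the data-generating distribution is known and the family is convex, the reverse information projection has this property [9, 5]. Our problem is to obtain it from a finite exchangeable sample.

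There is a classical solution when the label space is finite and there are no objects: Laplace's rule of succession. Vovk and Wang [16, Appendix A] derive its validity from conformal e-prediction, also for finitely many objects treated separately. The closely related $\chi^2$ risk on finite alphabets is studied in [7].

For richer families, the results known to us control the expectation of $\ln(q(Y)/p(Y))$. They include entropy bounds for conditional densities [1], bounds for misspecified parametric models [10], optimal rates for finite mixtures [3], and leave-one-out bounds for individual sequences [4]. Such results do not make the return an e-variable, since rare large returns barely affect its expected logarithm. Two standard tools also fail for our problem (Remarks 6 and 7). Online guarantees cannot beat $m^{-1/2}$ even for coin tossing, and maximum likelihood with a postulated test label need not be consistent.

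We define conformal e-predictive systems in Sect. 2 and state their validity in Sect. 3. The main result, Theorem 2, is in Sect. 4. It says that the excess of the expected return over 1 can be made almost as small as the regret per observation of Shtarkov's universal code [12] for the convex hull of the family. The same section gives the converse.

Section 5 applies the theorem to overlapping categories and to two nonparametric models, and Sect. 6 concludes. Theorem 2 is proved in Appendix A for pattern recognition and extended to regression in Appendix B.

## 2 Conformal e-predictive systems

Observations $z=(x,y)$ belong to $\mathbf Z=\mathbf X\times\mathbf Y$, a product of measurable spaces. Densities on $\mathbf Y$ are taken with respect to a $\sigma$-finite measure $\nu$, which is the counting measure if $\mathbf Y$ is finite. We add a symbol $*$, standing for cash, and set $\bar{\mathbf Y}:=\mathbf Y\cup\{*\}$ and $\nu(\{*\}):=1$.

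A *bet* is a measurable conditional probability density $q(y\mid x)$ on $\bar{\mathbf Y}$. It spreads a unit of capital over the labels and keeps $q(*\mid x)$ in cash. Its *return* against a density $p$ on $\mathbf Y$ is
$$
R(q,p,(x,y)):=\frac{q(y\mid x)}{p(y)}+q(*\mid x),
$$
where $0/0:=0$. The expected return is at most 1 if the label is drawn from $p$.

We fix a family $\mathcal Q$ of bets. It is a *model* if $q(*\mid x)=0$ for all $q\in\mathcal Q$ and all $x$; the returns are then likelihood ratios.

A *predictive system of order $m$* measurably maps $m-1$ training observations and a test object to a probability density on $\mathbf Y$, ignoring the order of the training observations. Given $z_1,\dots,z_m$, we write $p_{-i}$ for its output when $x_i$ is the test object and the other observations form the training set. It is a *conformal e-predictive system with slack $\epsilon\ge0$* if
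$$
\frac1m\sum_{i=1}^mR(q,p_{-i},z_i)\le1+\epsilon
\qquad\text{for all }q\in\mathcal Q\text{ and }z_1,\dots,z_m\in\mathbf Z.
\tag{1}
$$
Equivalently, for each bet the scores $R(q,p_{-i},z_i)/(1+\epsilon)$ define a nonconformity e-measure [14, Sect. 2] on sequences of length $m$.

The *price of validity* $\epsilon_m$ is the infimum of the attainable slacks. It is nonincreasing in $m$: we can omit one training observation, average over the choice, and use the convexity of $R$ in $p$. For example, Laplace's rule has slack $(|\mathbf Y|-1)/m$ for the model consisting of all distributions on a finite $\mathbf Y$.

We impose three regularity conditions throughout.

- $\mathcal Q$ has a countable subfamily that is dense for pointwise convergence on $\mathbf X\times\bar{\mathbf Y}$.
- The envelope $\sup_qq(y\mid x)$ is finite everywhere.
- For each $\eta>0$ there is a finite measurable partition $\mathbf Y_0,\dots,\mathbf Y_k$ of $\mathbf Y$, with $k\ge1$ and $0<\nu(\mathbf Y_j)<\infty$ for $j\ge1$, such that
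$$
\int_{\mathbf Y}\sup_{q\in\mathcal Q}\bigl|q(y\mid x)-q^\sharp(y\mid x)\bigr|\,\nu(\mathrm dy)\le\eta\qquad\text{for all }x.
\tag{2}
$$
Here $q^\sharp$ is the average of $q$ over $\mathbf Y_j$ on each cell with $j\ge1$, and is $0$ on the (possibly empty) cell $\mathbf Y_0$.

The last two conditions are automatic for finite $\mathbf Y$. For $\mathbf Y=\mathbb R^d$ they hold if the densities $q(\cdot\mid x)$ are equicontinuous and dominated by one finite integrable function. By the first condition, we may assume in proofs that $\mathcal Q$ is countable.

## 3 Validity of conformal e-predictive systems

Condition (1) is linear in $q$, so it extends to the convex hull $\operatorname{conv}\mathcal Q$.

**Proposition 1.** *Let $Z_1,\dots,Z_m$ be exchangeable, and let $p$ be the prediction for the label of $Z_m$ made by a conformal e-predictive system with slack $\epsilon$. Then $\mathbb E R(q,p,Z_m)\le1+\epsilon$ for all $q\in\operatorname{conv}\mathcal Q$.*

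*Proof.* The summands in (1) are identically distributed. ∎

For a model, Jensen's inequality shows that the expected excess log loss of $p$ over any $q\in\operatorname{conv}\mathcal Q$ is at most $\ln(1+\epsilon)$. If the data are IID and $q$ happens to be the true conditional density, Proposition 1 gives the stronger bound
$$
\mathbb E\int\frac{(q(y\mid X_m)-p(y))^2}{p(y)}\,\nu(\mathrm dy)\le\epsilon.
\tag{3}
$$
So a small slack gives validity whether or not the model is true, and accuracy when it is true.

## 4 The price of validity

The minimax log-loss regret of $\operatorname{conv}\mathcal Q$, with the objects known in advance, is [12]
$$
\Lambda_m:=\sup_{x_1,\dots,x_m}\ln\int_{\bar{\mathbf Y}^m}\sup_{q\in\operatorname{conv}\mathcal Q}\prod_{i=1}^mq(y_i\mid x_i)\,\mathrm d\nu^m .
$$
This sequence is nondecreasing and subadditive. The number $B:=\exp\Lambda_1$ is the supremum over $x$ of the mass of the envelope, and it is finite by (2). We exclude the trivial case $B=1$, in which the normalized envelope has slack 0.

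**Theorem 2.** *There is an absolute constant $C$ such that, for every family of bets and every $m$ satisfying $m\ge C\Lambda_m\ln^3(2B)$,*
$$
\epsilon_m\le C\,\frac{\Lambda_m}{m}\,\ln^2\frac{4Bm}{\Lambda_m}.
\tag{4}
$$

The number $B$ can be eliminated. Repeating one object $k$ times and averaging $k$ bets, each nearly best for one of the labels, gives $\Lambda_k\ge k\ln(B/k)$. Taking $k:=\min(m,\lfloor B/3\rfloor)$ shows that $B\le3(\Lambda_m+1)$ whenever $\Lambda_m<m$. Hence, for another absolute constant $C'$ and $m\ge2$,
$$
\epsilon_m\le C'\,\frac{\Lambda_m\ln^2m}{m}
\qquad\text{whenever}\qquad
1\le\Lambda_m\le\frac{m}{C'\ln^3m}.
\tag{5}
$$

For models there is a converse.

**Proposition 3.** *If $\mathcal Q$ is a model, $\Lambda_m\le\sum_{t=1}^m\ln(1+\epsilon_t)$.*

*Proof.* Take systems of orders $t=1,\dots,m$ with slacks $\epsilon_t'>\epsilon_t$, and fix the objects. For each ordering of the observations, predicting the labels one after another defines a joint density on $\mathbf Y^m$. Let $P$ be the average of these $m!$ densities.

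Fix the labels and $q\in\operatorname{conv}\mathcal Q$. Under a random ordering, the likelihood ratio at step $t$ has mean at most $1+\epsilon_t'$, by (1). Applying Jensen's inequality first to $\ln P$ and then to each ratio gives
$$
\prod_iq(y_i\mid x_i)\le P(y_1,\dots,y_m)\prod_t(1+\epsilon_t').
$$
It remains to take the supremum over $q$ and integrate. ∎

**Corollary 4.** *Let $\mathcal Q$ be a model. Then $\epsilon_m\to0$ if and only if $\Lambda_m=o(m)$. Moreover, for each $\alpha\in(0,1)$,*
$$
\epsilon_m=m^{-\alpha+o(1)}\quad\Longleftrightarrow\quad\Lambda_m=m^{1-\alpha+o(1)}.
$$

*Proof.* Everything is immediate from Theorem 2 and Proposition 3, except the lower bound on $\epsilon_m$ when $\Lambda_m=m^{1-\alpha+o(1)}$. Suppose $\epsilon_m\le m^{-\alpha-\eta}$ for some $\eta>0$ and infinitely many $m$. For these $m$ and $M:=\lceil m^{1+\eta}\rceil$,
$$
\Lambda_M\le\sum_{t\le m}\epsilon_t+M\epsilon_m\le m^{1-\alpha+o(1)}.
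$$
This contradicts $\Lambda_M=M^{1-\alpha+o(1)}$. ∎

The condition $\Lambda_m=o(m)$ remains necessary if validity is required only for IID data.

**Proposition 5.** *Let $\mathcal Q$ be a model. If a predictive system of order $n+1$ satisfies the conclusion of Proposition 1 for all IID data, then $\Lambda_m\le m\ln(1+\epsilon)+n\ln(3Bm)$ for all $m>n$.*

*Proof.* Fix $q\in\operatorname{conv}\mathcal Q$ and sample from the empirical distribution of $z_1,\dots,z_m$. For some tuple $I\in\{1,\dots,m\}^n$ of training indices, the resulting conditional density $p_I$ satisfies $\sum_iq(y_i\mid x_i)/p_I(y_i\mid x_i)\le m(1+\epsilon)$. By the inequality between arithmetic and geometric means, the product of these ratios over $i\notin I$ is at most $3^n(1+\epsilon)^m$. Therefore
$$
\sup_q\prod_iq(y_i\mid x_i)\le3^n(1+\epsilon)^m\sum_I\prod_{i\in I}\sup_qq(y_i\mid x_i)\prod_{i\notin I}p_I(y_i\mid x_i),
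$$
where repeated indices in $I$ are counted once. Each of the $m^n$ summands integrates to at most $B^n$. ∎

*Remark 6.* Theorem 2 cannot be obtained from a guarantee for an online algorithm on arbitrary sequences. Consider the Bernoulli model, for which Laplace's rule has slack $1/m$. Let $c:=m^{-1/2}$ and $M_0:=1/2$. At step $t$, draw $Y_t\in\{0,1\}$ with mean $M:=M_{t-1}$, and set $M_t:=M+cM(1-M)(Y_t-M)$. This is a martingale, and $\mathbb E M_t(1-M_t)\ge15/64$ for $t\le m$.

Let $q(1):=M_m$. By the Cauchy–Schwarz inequality, the conditional expected return at step $t$ against any online prediction is at least
$$
\Bigl(M\sqrt{1+c(1-M)^2}+(1-M)\sqrt{1+cM^2}\Bigr)^2\ge1+\tfrac23cM(1-M).
$$
So every online algorithm concedes an average return of at least $1+1/(7\sqrt m)$ to some $q$ on some sequence.

*Remark 7.* For a convex model, a maximum likelihood estimate $\hat q$ computed from all $m$ observations satisfies $\frac1m\sum_iq(y_i\mid x_i)/\hat q(y_i\mid x_i)\le1$. This suggests refitting for each postulated test label and normalizing, as in [10]. That method can fail completely.

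Let $\mathbf X$ be countably infinite, let $\mathbf Y=\{0,1\}$, and let the model be defined by $\sum_xq(1\mid x)\le1$. On distinct objects all labelled 0 the method predicts $1/2$, so its slack is at least 1 for every $m$. However, $q(1\mid x)\le\eta$ for all but $1/\eta$ objects, which gives $\exp\Lambda_m\le(m+1)^{2/\eta}(1+\eta)^m$. Taking $\eta:=m^{-1/2}$, we get $\epsilon_m\le m^{-1/2+o(1)}$ from Theorem 2.

## 5 Conditional and nonparametric conformal e-predictive systems

A taxonomy [14, Sect. 4] is a finite set $\mathcal K$ of functions $\kappa:\mathbf Z\to[0,\infty)$, regarded as overlapping fuzzy categories. Let $\mathbf Y$ be finite and suppose $\sum_y\kappa(x,y)\le1$. Each category is then a bet, with the rest of the capital kept in cash. We can therefore ask for calibration on the categories in addition to validity for $\mathcal Q$.

**Proposition 8.** *Adding $\mathcal K$ to $\mathcal Q$ increases $\Lambda_m$ by at most $|\mathcal K|\ln(m+1)$. For exchangeable data, a system with slack $\epsilon$ for the enlarged family satisfies*
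$$
\mathbb E\,\frac{\kappa(X_m,Y_m)}{p(Y_m)}\le\mathbb E\sum_{y}\kappa(X_m,y)+\epsilon,\qquad\kappa\in\mathcal K.
\tag{6}
$$

*Proof.* An element of the new convex hull is a mixture of some $q\in\operatorname{conv}\mathcal Q$ and the categories. Expand its likelihood as a sum over the assignments of the observations to the $|\mathcal K|+1$ components. In each term, maximize separately over $q$ and over the mixture weights.

The factor involving the components integrates to at most $\exp\Lambda_m$. The maximized products of weights sum to at most the number of possible vectors of counts, which is at most $(m+1)^{|\mathcal K|}$. Finally, (6) is Proposition 1. ∎

Positive true conditional probabilities satisfy (6) with equality and $\epsilon=0$. Thus (6) is a property of calibration: no category is systematically underpredicted. By (5), calibration alone costs $O(|\mathcal K|\ln^3m/m)$ for large $m$, however the categories overlap.

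**Example 9 (monotone recalibration).** Let $x\in\mathbb R$ be the score output by a classifier and $\mathbf Y=\{0,1\}$. Let the model consist of all nondecreasing functions $q(1\mid x)$. The log-loss regret bound for online isotonic regression [8] gives $\Lambda_m=O(m^{1/3}\ln^{2/3}m)$.

For a lower bound, take $k:=\lfloor m^{1/3}\rfloor$ objects, each repeated $k^2$ times. At each of them we can choose freely between two probabilities $1/(2k)$ apart. The two resulting distributions of its labels are at a total variation distance bounded away from 0, so $\Lambda_m$ is at least a constant times $k$. By Corollary 4,
$$
\epsilon_m=m^{-2/3+o(1)}.
$$

**Example 10 (regression).** Let $\mathbf X=[0,1]^d$ and $\mathbf Y=[0,1]$. Take the conditional densities that are at least $1/2$ and lie in a Hölder ball of smoothness $\beta>(d+1)/2$. Their logarithms have sup-norm metric entropy $\mathcal H(\eta)=O(\eta^{-(d+1)/\beta})$. The chaining bound of [2] states that $\Lambda_m=O\bigl(\mathcal H(\eta)+\sqrt m\int_0^\eta\sqrt{\mathcal H}\bigr)$, uniformly in $\eta>0$. Hence
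$$
\epsilon_m=O\bigl(m^{-2\beta/(2\beta+d+1)}\ln^2m\bigr).
$$
Up to the logarithm, this is the usual rate of estimation when the model is true. Here it bounds the excess return for all exchangeable data.

## 6 Conclusion

Conformal e-prediction has predictive distributions of its own. Their calibration differs from the uniformity of the probability integral transform guaranteed in [15], and it involves a slack. In exchange, they have three useful features.

1. The label space need not be ordered.
2. One prediction is valid against a whole nonparametric family of bets, including bets on overlapping categories.
3. Validity implies accuracy in the sense of (3) when the model is true.

Our construction solves a convex problem of exponential size, and efficient versions for particular families remain to be found. We also do not know whether the logarithmic factor in (4) is needed. Finally, the converse is proved only for models. For bets that keep cash, $\Lambda_m$ gives only an upper bound on the price.

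## Appendix A. Proof of Theorem 2 for pattern recognition

In this appendix $\mathbf Y$ is finite, $\Lambda:=\Lambda_m$, and $\lesssim$ hides absolute constants. The numbers $\Lambda$ and $B$ are used only as upper bounds.

We first pass to a dual problem, in which the labels and the bet are random and the labels are revealed in a random order. The smallest expected return that a forecaster can concede decreases with time. We show that it cannot stay near any level $1+\xi$ for much longer than $\Lambda(1+1/\xi)$ steps. Otherwise we could construct e-flows that the convex hull fits better than $\Lambda$ permits.

### A.1 The dual problem

Fix $x_1,\dots,x_m$. Let $\Theta$ be the closure of the set of tuples $\theta=(q(\cdot\mid x_i))_{i=1}^m$, $q\in\operatorname{conv}\mathcal Q$. It is compact and convex.

Consider the following leave-one-out game, of the kind used in [6]. A *strategy* assigns to each $i$, and each value of the labels other than $y_i$, a strictly positive distribution $p_{-i}$ on $\mathbf Y$. Its loss at $(y_1,\dots,y_m,\theta)$ is
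$$
\frac1m\sum_{i=1}^m\Bigl(\frac{\theta_i(y_i)}{p_{-i}(y_i)}+\theta_i(*)\Bigr).
$$
The expected loss under a probability measure on $\mathbf Y^m\times\Theta$ is convex and continuous in the strategy. It is affine and continuous in the measure, and these measures form a weakly compact convex set. By Sion's minimax theorem [13], the infimum over strategies and the maximum over measures can be interchanged.

It suffices to bound the value of this game uniformly in the objects. Indeed, enumerate the rational-valued strategies. For each $x_1,\dots,x_m$, choose the first whose maximal loss exceeds the bound by at most a prescribed tolerance. This choice is measurable because $\mathcal Q$ is countable. Now average the prediction for each observation over all $m!$ orderings of the data. The result is a predictive system, and by convexity it obeys the same bound.

We therefore fix an arbitrary random element $(Y_1',\dots,Y_m',\theta)$ of $\mathbf Y^m\times\Theta$. Let $\sigma$ be an independent uniformly random permutation, and put $Y_t:=Y'_{\sigma(t)}$ and $q_t:=\theta_{\sigma(t)}$. Let $\mathcal F_t$ be generated by $\sigma,Y_1,\dots,Y_t$. Conditioning on $\mathcal F_t$ treats the first $t$ positions symmetrically, and also the remaining positions. We refer to this as *symmetry*.

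At step $t$ define
$$
\begin{aligned}
\pi(y)&:=\mathbb P(Y_t=y\mid\mathcal F_{t-1}),\\
a(y)&:=\mathbb E(q_t(y)\mid\mathcal F_{t-1},Y_t=y),\\
k(y)&:=\mathbb E(1-q_t(*)\mid\mathcal F_{t-1},Y_t=y),
\end{aligned}
$$
with $a(y)=k(y)=0$ if $\pi(y)=0$. Put $\bar k:=\sum_y\pi(y)k(y)$ and $g:=\sum_y\sqrt{\pi(y)a(y)}$.

By the Cauchy–Schwarz inequality, the best $\mathcal F_{t-1}$-measurable prediction is proportional to $\sqrt{\pi a}$. It concedes the expected return
$$
V_t:=\mathbb E(g^2+1-\bar k).
$$
Predicting with the normalized envelope shows that $V_1\le B$, and symmetry gives $V_1\ge\dots\ge V_m$. The infimum of the expected loss in the game is $V_m$. So our goal is to bound $V_m-1$ by the right-hand side of (4).

### A.2 Two inequalities

The first lemma is our only use of $\Lambda$. It extends Shtarkov's bound to e-flows [14, Appendix A]. We write $K\cdot q:=\sum_{y\in\bar{\mathbf Y}}K(y)q(y)$.

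**Lemma 11.** *Let $(\mathcal G_j)$ be a filtration on a finite probability space, and let $T$ and $i_1,\dots,i_T\in\{1,\dots,m\}$ be $\mathcal G_0$-measurable. For each $y\in\bar{\mathbf Y}$, let $K_j(y)\ge0$ be adapted with $\mathbb E(K_j(y)\mid\mathcal G_{j-1})\le1$. Then every random element $\vartheta$ of $\Theta$ satisfies*
$$
\mathbb E\sum_{j=1}^T\ln(K_j\cdot\vartheta_{i_j})\le\Lambda\,\mathbb E\lceil T/m\rceil.
$$

*Proof.* We have
$$
\prod_jK_j\cdot\vartheta_{i_j}\le\sum_{y_1,\dots,y_T\in\bar{\mathbf Y}}\Bigl(\prod_jK_j(y_j)\Bigr)\max_{\theta'\in\Theta}\prod_j\theta'_{i_j}(y_j).
$$
Given $\mathcal G_0$, each product in parentheses has expectation at most 1. Splitting the indices into blocks of length at most $m$ shows that the maxima sum to at most $\exp(\lceil T/m\rceil\Lambda)$. Apply Jensen's inequality. ∎

**Lemma 12.** *If $u,w,g\ge0$ and $z:=\sqrt{uw}$, then*
$$
w\min(1,4u)\ge2gz-g^2u+\tfrac12u(\sqrt w-g)^2-9(z-g)^2.
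$$

*Proof.* Suppose $u\ge1/4$, and put $c:=\sqrt w-g\sqrt u$, so that $w=2gz-g^2u+c^2$. Since $c\sqrt u=(z-g)+g(1-u)$,
$$
g|1-\sqrt u|\le g|1-u|/\sqrt u\le|c|+2|z-g|.
$$
Hence $\sqrt u\,|\sqrt w-g|=|z-g\sqrt u|\le|c|+3|z-g|$, and squaring gives the claim.

If $u<1/4$, the left-hand side is $4z^2$. The claim then follows from $2gz\le3z^2+(z-g)^2$ and $u(\sqrt w-g)^2\le z^2+g^2u$. ∎

### A.3 The main inequality

Fix $n\in\{0,\dots,m-1\}$ and $\zeta\in(0,1)$. For $t>n$, define the *pilot prediction* $p_t$ as a mixture of two distributions on $\mathbf Y$.

- With weight $1-\zeta$, take the distribution proportional to $\mathbb E(q_t(y)1_{\{Y_t=y\}}\mid\mathcal F_n)^{1/2}$ (uniform if this vanishes identically).
- With weight $\zeta$, take the distribution proportional to $\max_{\theta'\in\Theta}\theta'_{\sigma(t)}(y)+1/|\mathbf Y|$.

The pilot is strictly positive and $\mathcal F_n$-measurable. Its return $R_t:=q_t(Y_t)/p_t(Y_t)+q_t(*)$ satisfies
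$$
\mathbb ER_t\le\frac{V_{n+1}}{1-\zeta},\qquad R_t\le J:=\lceil1+2B/\zeta\rceil.
$$
Let $H:=\sum_{j=1}^J1/j$.

Put $\Psi(v):=v\ln v-v+1$ and $h(v):=(\sqrt v-1)^2$. We have $h\le\Psi$ everywhere. We also have $\Psi\le9Hh$ on $[0,J]$: use $\Psi(v)\le(v-1)^2$ for $v\le4$ and $\Psi(v)\le v\ln v$ for $v>4$. Define
$$
D_t:=\mathbb E\Psi\bigl(\mathbb E(R_t\mid\mathcal F_t)\bigr)+\mathbb E\Psi\bigl(\mathbb E(R_t\mid\mathcal F_{t-1})\bigr),\qquad t>n.
$$
By symmetry, the law of $\mathbb E(R_t\mid\mathcal F_s)$ is the same for all $t\in(n,s]$. Likewise, for $r>n$, the law of $\mathbb E(R_t\mid\mathcal F_{r-1})$ is the same for all $t\ge r$. Jensen's inequality now shows that both summands of $D_t$ are nondecreasing in $t$.

**Lemma 13.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose $n<r\le s\le m$, $0<\delta\le\xi$, $V_s\ge1+\xi$, and $V_{n+1}/(1-\zeta)\le1+\xi+\delta$. Then*
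$$
\xi+\frac{D_r}{H}\le C_0\Bigl(\frac{(1+\xi)H\Lambda}{s-r+1}+D_s-D_r+\delta\Bigr).
$$

*Proof.* Put $\ell:=s-r+1$ and $\Delta:=D_s-D_r$. The quantities below depend on $t\in\{r,\dots,s\}$, and we usually omit this index. We write $\operatorname{Av}$ for the expectation averaged over these $t$.

**Step 0: notation and elementary bounds.** Let $\hat\theta:=\mathbb E(\theta\mid\mathcal F_s)$, which belongs to $\Theta$ by convexity, and let $\hat q:=\hat\theta_{\sigma(t)}$. Define
$$
\begin{aligned}
v&:=\mathbb E(R_t\mid\mathcal F_s),&\mu&:=\mathbb E(R_t\mid\mathcal F_{t-1}),&b&:=\mathbb E(q_t\mid\mathcal F_{t-1}),\\
v_0&:=\mathbb E(R_t\mid\mathcal F_t),&\mu_0&:=\mathbb E(R_t\mid\mathcal F_{r-1}),&b_0&:=\mathbb E(q_t\mid\mathcal F_{r-1}).
\end{aligned}
$$
We have $\mathbb E\Psi(v)-\mathbb E\Psi(v_0)=\mathbb E\,v_0\Psi(v/v_0)\ge\mathbb E(\sqrt v-\sqrt{v_0})^2$, and similarly for $\mu$ and $\mu_0$. Hence
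$$
\mathbb E(\sqrt v-\sqrt{v_0})^2+\mathbb E(\sqrt\mu-\sqrt{\mu_0})^2\le\Delta.
\tag{7}
$$

Write $\langle f\rangle:=\sum_{y\in\mathbf Y}p(y)f(y)$ for averaging with respect to the pilot. Define the functions
$$
u:=\pi/p,\qquad w:=a/p,\qquad z:=\sqrt{uw}
$$
on $\mathbf Y$, so that $\langle u\rangle=1$ and $\langle z\rangle=g$. With $\hat w:=\hat q(Y)/p(Y)$ and $\hat k:=1-\hat q(*)$,
$$
v=\hat w+1-\hat k,\qquad v_0=w(Y)+1-k(Y),\qquad\mu=\langle z^2\rangle+1-\bar k\ge g^2.
$$

We measure dispersion by
$$
\tau:=\langle(z-g)^2\rangle,\qquad U:=\langle u(\sqrt w-g)^2\rangle,\qquad I:=\bigl\langle u(\sqrt k-\sqrt{\bar k})^2\bigr\rangle,
$$
and put $d:=\tau+U+I+|g^2-\bar k|$. Since $\mathbb ER_t=V_t+\mathbb E\tau$, the assumptions give
$$
\mathbb E(g^2-\bar k)\ge\xi,\qquad\mathbb E\tau\le\delta.
\tag{8}
$$
The identity $g(1-\sqrt u)=(g-z)+\sqrt u(\sqrt w-g)$ gives
$$
g^2\langle(1-\sqrt u)^2\rangle\le2d.
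\tag{9}
$$

Let $\rho(c):=\min(c^2,|c|)$. Evaluating $w$ and $k$ at $Y$, we have
$$
|\sqrt{v_0}-1|\le|\sqrt w-g|+\bigl|\sqrt{g^2+1-k}-1\bigr|.
$$
The square of the last term is at most $\rho(g^2-k)\le2|g^2-\bar k|+16(\sqrt k-\sqrt{\bar k})^2$. Also $D_r\le D_t\le2\mathbb E\Psi(v_0)$. Therefore
$$
\mathbb Eh(v_0)\lesssim\mathbb Ed,\qquad D_r\lesssim H\operatorname{Av}d.
\tag{10}
$$

Finally, let $L\ge4$ be an absolute constant chosen in Step 5; the implied constants before that step do not depend on it. Put $M:=216LH$. The set of *exceptional labels* is
$$
G:=\{y\in\mathbf Y:\ w>M\ \text{ or }\ b>Lp\ \text{ or }\ b_0>Lp\}.
$$
It is $\mathcal F_{t-1}$-measurable. Put $\gamma:=\langle z^21_G\rangle$, and write $b(G):=\sum_{y\in G}b(y)$, with the same notation for other distributions.

**Step 1: the size of the stake.** Apply Lemma 11 to $\vartheta=\hat\theta$ and the indices $\sigma(r),\dots,\sigma(s)$, with
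$$
K(y):=\frac{k(Y)}{\bar k}\quad(y\in\mathbf Y),\qquad K(*):=\frac{1-k(Y)}{1-\bar k}.
$$
If $\bar k\in\{0,1\}$, take $K:=1$. By concavity, $\ln(K\cdot\hat q)\ge\sum_{y\in\bar{\mathbf Y}}\hat q(y)\ln K(y)$. Given $\mathcal F_t$, the expectation of this sum is the Kullback–Leibler divergence between the Bernoulli distributions with means $k(Y)$ and $\bar k$. That is at least $(\sqrt{k(Y)}-\sqrt{\bar k})^2$, so
$$
\operatorname{Av}I\le\Lambda/\ell.
\tag{11}
$$

**Step 2: the ordinary labels.** Let $0<\beta\le1/(4M)$. Put $\lambda:=2\beta$ if $g^2>\bar k$, and $\lambda:=\beta$ otherwise. Apply Lemma 11 as in Step 1, now with
$$
K(y):=1+\lambda\Bigl(\frac{1_{\{Y=y\}}}{\pi(y)}-1\Bigr)\quad(y\in\mathbf Y\setminus G)
$$
and $K:=1$ elsewhere. Let $\phi:=1_{\mathbf Y\setminus G}\min(1/u,4)$. Then $K\cdot\hat q\ge1+\lambda S$, where
$$
S:=\phi(Y)\hat w-\hat k+\hat q(G)=\phi(Y)(v-1)+(\phi(Y)-1)\hat k+\hat q(G)\ge-1.
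$$
Since $\ln(1+c)\ge c-\rho(c)$ for $c\ge-1/2$, we obtain
$$
\operatorname{Av}\lambda S\le\Lambda/\ell+\operatorname{Av}\rho(\lambda S).
\tag{12}
$$

For the left-hand side, averaging Lemma 12 with respect to $p$ gives $\langle u\phi w\rangle\ge g^2+U/2-9\tau-4\gamma$. Hence
$$
\mathbb E(S\mid\mathcal F_{t-1})\ge(g^2-\bar k)+U/2+b(G)-9\tau-4\gamma.
$$
By (8) and the choice of $\lambda$, we have $\mathbb E\lambda(g^2-\bar k)\ge\beta(\xi+\frac12\mathbb E|g^2-\bar k|)$. Thus
$$
\beta^{-1}\mathbb E\lambda S\ge\xi+\tfrac12\mathbb E(U+|g^2-\bar k|)+\mathbb Eb(G)-18\delta-8\mathbb E\gamma.
\tag{13}
$$

For the right-hand side of (12), the second expression for $S$ gives
$$
\rho(\lambda S)\lesssim1_{\{Y\notin G\}}\rho(\beta(v-1))+\beta^2(\phi(Y)-1)^2\hat k+\beta^2\hat q(G).
$$
Consider the first term, in which $Y\notin G$ implies $v_0\le2M$.

- If $v\le8M$, it is $\lesssim\beta^2Mh(v)\lesssim\beta^2Mh(v_0)+\beta(\sqrt v-\sqrt{v_0})^2$.
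- If $v>8M$, it is at most $\beta v\le4\beta(\sqrt v-\sqrt{v_0})^2$.

The second term has conditional expectation $\beta^2\langle u(\phi-1)^2k\rangle$. Since $k\le2g^2+2|g^2-\bar k|+2(\sqrt k-\sqrt{\bar k})^2$ and $(\phi-1)^2\le9$,
$$
\langle u(\phi-1)^2k\rangle\lesssim g^2\langle u(\phi-1)^2\rangle+d.
$$
Outside $G$ we have $u(\phi-1)^2\le9(1-\sqrt u)^2$. On $G$ we have $g^2u\le2z^2+2u(\sqrt w-g)^2$. So (9) gives $g^2\langle u(\phi-1)^2\rangle\lesssim d+\gamma$. The third term has conditional expectation $\beta^2b(G)$.

Together with (7) and (10), these bounds yield
$$
\mathbb E\rho(\lambda S)\lesssim\beta\Delta+\beta^2M\,\mathbb E(d+\gamma+b(G)).
$$
Choose $\beta$ so that $\beta M$ is a sufficiently small absolute constant. Then (8) and (11)–(13) give
$$
\xi+\operatorname{Av}(d+b(G))\lesssim M\Lambda/\ell+\Delta+\delta+\operatorname{Av}\gamma.
\tag{14}
$$

**Step 3: trimming the exceptional set.** Let $N:=1+\lfloor\mu_0\rfloor$, which is $\mathcal F_{r-1}$-measurable. Put
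$$
G':=\{w>M,\ b\le Lp,\ b_0\le Lp,\ u\le L,\ z^2\le16N\},\qquad\gamma':=\langle z^21_{G'}\rangle.
$$
A label in $G\setminus G'$ either has $z^2>16N$ or belongs to
$$
G'':=\{b>Lp\}\cup\{b_0>Lp\}\cup\{u>L\}.
$$

Suppose $z^2>16N$. If $z>2g$, then $z^2\le4(z-g)^2$. Otherwise $\mu\ge g^2>4\mu_0$, and so $z^2\le4\mu\le16(\sqrt\mu-\sqrt{\mu_0})^2$.

For $G''$ we use $\langle z^21_{G''}\rangle\le2\tau+2g^2p(G'')$. By (9), $g^2p\{u>L\}\le8d/L$. Each of the other two sets has $p$-probability at most $1/L$, and expected $p$-probability at most $\mathbb Eb(G)/L$. For $\{b_0>Lp\}$ the latter uses $\mathbb Eb_0\{b_0>Lp\}=\mathbb Eb\{b_0>Lp\}$, which holds because this set is $\mathcal F_{r-1}$-measurable. Since $g^2\le1+d$, we conclude that
$$
\operatorname{Av}\gamma\lesssim\operatorname{Av}\gamma'+\Delta+\delta+L^{-1}\operatorname{Av}(d+b(G)).
\tag{15}
$$

**Step 4: the large returns.** Labels in $G'$ may be too rare for their contribution to show in the logarithm along one data sequence. We therefore pool many sequences and use convexity to fit them all with one element of $\Theta$.

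Conditionally on $\mathcal F_{r-1}$, generate $J$ independent replicas of $Y_r,\dots,Y_s$. A superscript $j$ denotes a quantity computed from replica $j$; the quantities $\sigma,p,b_0,N$ are common to all replicas. Put
$$
\vartheta:=\sum_{j=1}^J\frac{\hat\theta^j}{jH}\in\Theta.
$$
Let $\lambda^j(y):=jHu^j(y)/w^j(y)$ if $y\in G'^j$ and $w^j(y)\ge jM$, and let $\lambda^j(y):=0$ otherwise. The definition of $G'$ gives
$$
\lambda^j\le\min\Bigl(\frac{HL}M,\ \frac{16NH}{jM^2}\Bigr).
$$

At step $t$, split the replicas into their $N$ residue classes modulo $N$. In each class, use the first bound for the smallest $j$ and the second for the others. This shows that $\lambda^j(y)$ sums over the class to at most $HL/M+16H^2/M^2\le1/2$. For each class $\mathcal C$, define
$$
K_{\mathcal C}(y):=1+\sum_{j\in\mathcal C}\lambda^j(y)\Bigl(\frac{1_{\{Y^j=y\}}}{\pi^j(y)}-1\Bigr),\qquad K_{\mathcal C}(*):=1.
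$$
Reveal the labels step by step, and within each step class by class. By the conditional independence of the replicas, Lemma 11 applies with the index $\sigma(t)$ repeated $N$ times. Since $\mathbb EN\le2+2\xi$, it gives
$$
\operatorname{Av}\sum_{\mathcal C}\ln(K_{\mathcal C}\cdot\vartheta_{\sigma(t)})\lesssim(1+\xi)\Lambda/\ell.
\tag{16}
$$

We now bound the left-hand side from below. Let $E_j$ be the event that $Y^j\in G'^j$, $w^j(Y^j)\ge jM$, and $\hat w^j\ge w^j(Y^j)/8$. On this event,
$$
\lambda^j(Y^j)\frac{\vartheta_{\sigma(t)}(Y^j)}{\pi^j(Y^j)}\ge\frac{\hat w^j}{w^j(Y^j)}\ge\frac18.
$$
For $c\in[0,1/2]$ we have $\ln(1-c)\ge-2c$ and $\ln(9/8-c)\ge1/9-2c$. Therefore
$$
\sum_{\mathcal C}\ln(K_{\mathcal C}\cdot\vartheta_{\sigma(t)})\ge\frac19\sum_{\mathcal C}1_{\bigcup_{j\in\mathcal C}E_j}-2\sum_{j,y}\lambda^j(y)\vartheta_{\sigma(t)}(y).
\tag{17}
$$

Consider the second sum in (17). Given $\mathcal F_{r-1}$ and the labels of replica $j$ before step $t$, the expectation of $\vartheta_{\sigma(t)}(y)$ is a convex combination of $b^j(y)$ and $b_0(y)$. It is thus at most $Lp(y)$ on $G'^j$. As $\sum_{j\le w/M}j\le(w/M)^2$, we get
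$$
\mathbb E\sum_{j,y}\lambda^j(y)\vartheta_{\sigma(t)}(y)\le\frac{LH}{M^2}\,\mathbb E\gamma'=\frac{\mathbb E\gamma'}{216M}.
$$

Now consider the first sum. Given $\mathcal F_{r-1}$, the events $E_j$ are independent. Their probabilities are nonincreasing in $j$ and sum to at most $\mu_0/M\le N$, so in each residue class they sum to at most 2. The probability of their union over a class is then at least a third of that sum.

If $w(Y)>M$ and $\hat w<w(Y)/8$, then $v\le v_0/4$, and so $w(Y)\le4(\sqrt v-\sqrt{v_0})^2$. By (7),
$$
\sum_j\mathbb P(E_j)=\mathbb E\Bigl(\Bigl\lfloor\frac{w(Y)}M\Bigr\rfloor1_{\{Y\in G',\ \hat w\ge w(Y)/8\}}\Bigr)\ge\frac{\mathbb E\gamma'-4\Delta}{2M}.
$$
The expectation of (17) is therefore at least $(\mathbb E\gamma'-8\Delta)/(108M)$. Comparison with (16) gives
$$
\operatorname{Av}\gamma'\lesssim(1+\xi)M\Lambda/\ell+\Delta.
\tag{18}
$$

**Step 5: combining the bounds.** Substitute (18) into (15), and the result into (14). For a sufficiently large absolute $L$, the term $L^{-1}\operatorname{Av}(d+b(G))$ is absorbed by the left-hand side. Now $M\lesssim H$, and so
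$$
\xi+\operatorname{Av}d\lesssim(1+\xi)H\Lambda/\ell+\Delta+\delta.
$$
The lemma follows from (10). ∎

### A.4 Completing the proof

The term $D_s-D_r$ is removed by a version of Widman's hole-filling argument [17]. Put $\eta:=1/(4C_0)$.

**Lemma 14.** *For each $\xi>0$, the number of $t$ with $\xi\le V_t-1\le(1+\eta)\xi$ is*
$$
\lesssim(1+1/\xi)\,\Lambda\ln^2\bigl(2B(1+1/\xi)\bigr).
$$

*Proof.* If there are such $t$, they form an interval $\{n+1,\dots,n'\}$. Construct the pilot for this $n$ and $\zeta:=\eta\xi/(1+(1+2\eta)\xi)$. Then $H\lesssim\ln(2B(1+1/\xi))$, and Lemma 13 applies throughout the interval with $\delta:=2\eta\xi$.

Put $f_t:=H\xi+D_t$, $A:=2C_0H$, and $\Gamma:=(1+\xi)H\Lambda$. Since $C_0\delta=\xi/2$, the lemma gives
$$
f_r\le A\Bigl(\frac\Gamma{s-r+1}+f_s-f_r\Bigr),\qquad n<r\le s\le n'.
$$
Start from $r=n+1$ and repeatedly move from $r$ to $s:=r+\lfloor2A\Gamma/f_r\rfloor$. Each move that stays in the interval multiplies $f$ by at least $1+1/(2A)$. As $f$ is positive and bounded on the interval, some move leaves it. The length of the interval is at most the total length of the moves, so
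$$
n'-n\le\frac{2A\Gamma}{H\xi}\sum_{i\ge0}\Bigl(1+\frac1{2A}\Bigr)^{-i}\lesssim(1+1/\xi)H^2\Lambda.\qquad∎
$$

Now let $\xi:=V_m-1$, which we may assume positive. Apply Lemma 14 at the levels $(1+\eta)^i\xi$, $i\ge0$; together they cover all $m$ values of $t$. The bounds for the levels below 1 are dominated by a geometric series. Since $V_1\le B$, only $\lesssim\ln(2B)$ of the remaining levels occur. Hence, for an absolute constant $C_1$,
$$
m\le C_1\Lambda\ln^3(2B)+1_{\{\xi<1\}}\,C_1\frac\Lambda\xi\ln^2\frac{4B}\xi.
$$

Take $C:=\max(2C_1,4)$. By the assumption of Theorem 2, the first term is at most $m/2$. So $\xi<1$ and $\xi\le C(\Lambda/m)\ln^2(4B/\xi)$. Either $\xi\le\Lambda/m$, or $\ln(4B/\xi)\le\ln(4Bm/\Lambda)$. In both cases $\xi$ is at most the right-hand side of (4). This proves Theorem 2 for finite $\mathbf Y$.

## Appendix B. Proof of Theorem 2 for regression

The bound just proved does not depend on the number of labels, so we can discretize. Take $\eta>0$ and a partition satisfying (2). For each bet, put
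$$
q^\flat(j\mid x):=\int_{\mathbf Y_j}q(y\mid x)\,\nu(\mathrm dy),\qquad q^\flat(*\mid x):=q(*\mid x).
$$
These are bets on the label space $\{0,\dots,k\}$. A supremum of integrals is at most the integral of the supremum, so passing to them increases neither $\Lambda_m$ nor $B$. By Appendix A, they admit a strictly positive system $p^\flat$ with any slack $\epsilon$ exceeding the right-hand side of (4).

Apply this system to the discretized training labels. Let $p^\sharp(y):=p^\flat(j)/\nu(\mathbf Y_j)$ for $y\in\mathbf Y_j$ with $j\ge1$, and let $p^\sharp:=0$ on $\mathbf Y_0$. Let $\omega(y)$ be the integrand in (2) at the test object, and put
$$
p':=p^\sharp+\omega/\sqrt\eta,\qquad p:=p'\Big/\int_{\mathbf Y}p'\,\mathrm d\nu.
$$
The normalizing integral is positive and at most $1+\sqrt\eta$. Since $q\le q^\sharp+\omega$, for every $y\in\mathbf Y_j$ we have
$$
\frac{q(y\mid x)}{p'(y)}\le\frac{q^\flat(j\mid x)}{p^\flat(j)}+\sqrt\eta.
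$$
Thus the left-hand side of (1) for $p$ is at most $(1+\sqrt\eta)(1+\epsilon+\sqrt\eta)$. Letting $\eta\to0$ completes the proof of Theorem 2. ∎
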